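# Spatio-Temporal Logic over Semialgebraic Subspaces of $\mathbb R^d$: One Exponential per Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate $\mathcal{PTL}\times\mathcal S4_u$, the unrestricted combination of linear temporal logic with the modal logic of topological spaces. Over arbitrary spaces it is known to be undecidable, even when time is finite. We interpret it in models where time is the real line, the space is a semialgebraic subset of $\mathbb R^d$ (chosen together with the model), and every moving object is a semialgebraic subset of space-time. We prove that satisfiability in these models is decidable, and $d$-EXPSPACE-complete for every fixed $d\ge1$. Objects may move continuously through infinitely many states, and operators expressing continuity can be added at no cost. The satisfiable formulas stay the same if 'semialgebraic' is replaced by 'definable in an o-minimal expansion of the real field.' Decidability is lost if $d$ is unbounded, or if the space is required to be compact, connected, or all of $\mathbb R^d$.

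## 1. Introduction

Qualitative spatio-temporal reasoning is concerned with objects that move and change shape. First-order theories of motion, such as that of Muller (1998), are undecidable. This led Wolter and Zakharyaschev (2000) to combine propositional logics of space and time instead.

Gabelaia, Kontchakov, Kurucz, Wolter and Zakharyaschev (2005) analysed these combinations systematically. Their most expressive language, $\mathcal{PTL}\times\mathcal S4_u$, allows Boolean, topological and temporal operators to be applied to objects in any order. They proved it undecidable over $\mathbb N$, $\mathbb Z$ and finite flows of time. It remains so under the *finite state assumption* (**FSA**), by which each object has finitely many possible positions. They then restricted the language, forbidding in particular the free nesting of topological operators, and obtained PSPACE-, EXPSPACE- and 2EXPSPACE-complete fragments.

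Neither side of this analysis deals with ordinary geometric motion. The undecidability proofs use chains of boundaries of boundaries of unbounded length, whereas for polyhedra the length of such a chain is bounded by the dimension. And when temporal operators apply to objects, the only decidability result of that paper for real time assumes **FSA**, which excludes even a point moving along a line.

A standard model of geometric motion is available from spatio-temporal databases, where a moving object is a semialgebraic subset of space-time (Geerts, Haesevoets, & Kuijpers, 2008). *Our aim is to determine the cost of reasoning about such objects in the whole of $\mathcal{PTL}\times\mathcal S4_u$.* We obtain three results.

1. If the space ranges over the semialgebraic subsets of $\mathbb R^d$, for a fixed $d\geq 1$, then satisfiability over real time is $d$-EXPSPACE-complete. Limit operators that express continuity of motion may be added.
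2. Allowing spaces and objects definable in any o-minimal expansion of the real field does not change the satisfiable formulas.
3. The problem is undecidable if $d$ is unbounded. It is also undecidable, already for $d=1$, if the space must be compact, connected, or equal to $\mathbb R^d$.

The third result shows that a bound on dimension does not by itself give decidability. The main work of the paper is a finite combinatorial description of the behaviours that are possible in a subspace of $\mathbb R^d$. Dimension turns out to be spent on two things: nesting boundaries, and moving them.

The closest earlier work, apart from that of Gabelaia et al. (2005), is on polyhedral semantics. Bezhanishvili, Marra, McNeill and Pedrini (2018) proved that the dimension of polyhedra corresponds to the depth of Kripke frames. This semantics has been used for spatial model checking (Bezhanishvili et al., 2022) and combined with discrete-time dynamics (Bezhanishvili et al., 2026). For arbitrary subsets of Euclidean spaces, undecidability results for dynamic topological logics were obtained by Konev, Kontchakov, Wolter and Zakharyaschev (2006).

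We also use three known techniques. Trajectories of a given o-minimal system were encoded as finite words by Brihaye and Michaux (2005), following the work of Lafferriere, Pappas and Sastry (2000). Quasimodels, and the exponential cost of each level of modal nesting, are familiar from products of modal logics (Hodkinson, Wolter, & Zakharyaschev, 2000; Gabbay, Kurucz, Wolter, & Zakharyaschev, 2003). Our lower bound iterates the yardsticks of Stockmeyer (1974) and Halpern and Vardi (1989), which Gabelaia et al. used for their 2EXPSPACE bound.

Section 2 defines the language and its models. Section 3 states the results and explains the ideas behind them, and Section 4 lists open problems. The proofs are in the appendices.

## 2. Spatio-Temporal Logic and Its Geometric Models

### 2.1 The Language

It is convenient to have a single sort of expression. *Terms* are defined by

$$\tau\ ::=\ p\mid\overline\tau\mid\tau_1\sqcap\tau_2\mid\exists\tau\mid\mathbf C\tau\mid\tau_1\,\mathcal U\,\tau_2\mid\tau_1\,\mathcal S\,\tau_2 .$$

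A *model* consists of a flow of time $\langle W,<\rangle$, a nonempty topological space $X$, and a set $[\![p]\!]\subseteq X\times W$ for each variable $p$. The Booleans are complement and intersection, and

- $(x,t)\in[\![\exists\tau]\!]$ iff $(y,t)\in[\![\tau]\!]$ for some $y\in X$;
- $(x,t)\in[\![\mathbf C\tau]\!]$ iff $x$ is in the closure of $\{y\mid(y,t)\in[\![\tau]\!]\}$;
- $(x,t)\in[\![\tau_1\,\mathcal U\,\tau_2]\!]$ iff there is $t'>t$ such that $(x,t')\in[\![\tau_2]\!]$ and $(x,s)\in[\![\tau_1]\!]$ whenever $t<s<t'$.

The clause for $\mathcal S$ is the mirror image of that for $\mathcal U$. A term is *satisfied* in the model if its extension is nonempty.

We write $\sqcup$, $\sqsubset$ and $\equiv$ for Boolean union, implication and equivalence, and $\mathbf I$ and $\forall$ for the duals of $\mathbf C$ and $\exists$. As usual, $\bigcirc\tau=\bot\,\mathcal U\,\tau$ and $\Diamond_F\tau=\top\,\mathcal U\,\tau$. The dual of $\Diamond_F$ is $\Box_F$, and $\Box_F^+\tau=\tau\sqcap\Box_F\tau$.

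The *$\mathcal{PTL}\times\mathcal S4_u$-formulas* are built by Boolean and temporal operators from terms $\exists\tau$ in which $\tau$ contains no $\exists$. At each moment a formula denotes $X$ or $\emptyset$. Our upper bounds hold for all terms, and our lower bounds use only these formulas.

When $W=\mathbb R$, we also allow two *limit operators* $\mathbf C^<$ and $\mathbf C^>$. Writing $\mathbf C^=$ for $\mathbf C$, we have one clause for all $*\in\{<,=,>\}$:

- $(x,t)\in[\![\mathbf C^*\tau]\!]$ iff $(x,t)$ is in the closure, in $X\times\mathbb R$, of $\{(y,t')\in[\![\tau]\!]\mid t'*t\}$.

For instance, $\forall(\mathbf C^<p\equiv p)\sqcap\forall(\mathbf C^>p\equiv p)$ expresses continuity: the present state of $p$ is the limit of its earlier states and of its later ones.

### 2.2 Semialgebraic Models

A subset of $\mathbb R^n$ is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities. A *semialgebraic model in $\mathbb R^d$* is a model in which $W$ is $\mathbb R$ or a finite subset of $\mathbb R$, the space $X$ is a semialgebraic subset of $\mathbb R^d$ with the subspace topology, and every $[\![p]\!]$ is semialgebraic. The space is part of the model. It need not be closed or connected.

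By the Tarski–Seidenberg theorem, all terms have semialgebraic extensions. So each point enters and leaves each object finitely often, although the object itself may have infinitely many states.

Consider, for example, the requirement that at all times

$$\exists o\ \sqcap\ \forall(o\equiv\Box_Fo)\ \sqcap\ \forall(o\sqsubset\mathbf Cp)\ \sqcap\ \forall(p\sqsubset\Box_F\overline p).\tag{1}$$

Here $p$ always touches the stationary object $o$, but never covers a point twice. Over real time this is incompatible with **FSA**. It is satisfied in the plane by the origin and the rotating ray $\{(y,ty)\mid y>0\}$. It has no semialgebraic model in $\mathbb R^1$ over real time, since $p$ would cover the same side of a point of $o$ at two different moments.

More generally, an expansion of the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals (van den Dries, 1998). The real exponential field is an example. An *o-minimal model in $\mathbb R^d$* is defined as above, with 'semialgebraic' replaced by 'definable in one such expansion.'

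## 3. Complexity and Dimension

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $d$-EXPSPACE consists of the problems decidable in space $\exp_d(\mathrm{poly}(n))$.

### 3.1 Real Time

Our main result is the following.

**Theorem 3.1.** *For every $d\ge1$, satisfiability of $\mathcal{PTL}\times\mathcal S4_u$-formulas in semialgebraic models in $\mathbb R^d$ over $\langle\mathbb R,<\rangle$ is $d$-EXPSPACE-complete. The same holds for arbitrary terms with limit operators.*

Each point of a model has a finite *history*, recording the terms to which it belongs as time passes. If the point lies in the closure of an object, some nearby point has to witness this. As the witness approaches the point, the moments of change in its history can do three things. They can coincide with moments of the point's own history, they can converge to such moments, or they can depend on the direction of approach, as in (1).

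We show that a family of witnesses costs one dimension if it uses only the first two possibilities, and two dimensions otherwise. The only other geometric constraint is that a hypersurface has two sides. This gives a description of models by finite trees of words (Appendices A.1–A.3). The existence of such a tree is tested by an automaton built with $d$ subset constructions (Appendix A.4). The lower bound is proved in Appendix B.2.

The passage from models to trees uses only o-minimality, while the passage back produces semialgebraic sets. So we also obtain:

**Theorem 3.2.** *A term, possibly with limit operators, has an o-minimal model in $\mathbb R^d$ over $\langle\mathbb R,<\rangle$ iff it has a semialgebraic model in $\mathbb R^d$ over $\langle\mathbb R,<\rangle$.*

### 3.2 Finite Flows of Time

With finitely many snapshots, the complexity is the same and compact spaces suffice.

**Theorem 3.3.** *For every $d\ge1$, satisfiability of $\mathcal{PTL}\times\mathcal S4_u$-formulas in semialgebraic models in $\mathbb R^d$ over finite flows of time is $d$-EXPSPACE-complete. Every formula satisfiable in such a model is satisfiable in one whose space is compact.*

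This gives a geometric reading of two bounds of Gabelaia et al. (2005). By their Lemmas C.1 and C.2, over finite flows the fragment $\mathcal{PTL}\times\mathcal{BRCC}$-8 needs only finite unions of forks (a point with at most two successors), and $\mathcal{PTL}\times\mathcal{RC}$ only finite unions of brooms (a point with finitely many successors). A fork is realised by an interval in $\mathbb R$, and a broom by a star of segments in $\mathbb R^2$. Their EXPSPACE and 2EXPSPACE upper bounds for finite flows thus follow from the cases $d=1$ and $d=2$. In these dimensions the full language costs no more than the fragments.

### 3.3 The Limits of Decidability

Theorem 3.1 needs both the bound on dimension and the freedom to choose the subspace.

**Theorem 3.4.** *Satisfiability of $\mathcal{PTL}\times\mathcal S4_u$-formulas in semialgebraic models over $\langle\mathbb R,<\rangle$ is undecidable in each of the following cases:*

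(i) *$d\ge1$ is fixed, and $X$ is required to be a connected subset of $\mathbb R^d$, or to be $\mathbb R^d$ itself;*

(ii) *$d\ge1$ is fixed, and $X$ is required to be a compact subset of $\mathbb R^d$;*

(iii) *$X$ may lie in $\mathbb R^d$ for any $d$.*

*Cases* (i) *and* (iii) *are also undecidable over finite flows of time.*

The contrast between (ii) and Theorem 3.3 is caused by continuous motion. In a compact space an advancing front cannot run off an open end, so a formula can force two places to be joined by a path. The proof is in Appendix B.3.

## 4. Conclusion

Table 1 collects the results.

| space | finite flows | $\langle\mathbb R,<\rangle$ |
|---|---|---|
| any subspace of $\mathbb R^d$ | $d$-EXPSPACE-complete | $d$-EXPSPACE-complete |
| compact subspace of $\mathbb R^d$ | $d$-EXPSPACE-complete | undecidable |
| connected subspace of $\mathbb R^d$, or $\mathbb R^d$ itself | undecidable | undecidable |
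| no bound on $d$ | undecidable | undecidable |

Table 1: Satisfiability of $\mathcal{PTL}\times\mathcal S4_u$-formulas in semialgebraic models.

In particular, one can decide whether a spatio-temporal law holds for all semialgebraic motions in all semialgebraic parts of three-dimensional space. The following questions remain open.

1. Semialgebraic models exclude perpetual oscillation. Does Theorem 3.1 extend to ultimately periodic motions?
2. Which fragments are decidable over real time in compact spaces?
3. Is there a natural complete axiomatisation for each $d$?

## Appendix A. Quasimodels and the Upper Bound

In this appendix we prove Theorem 3.2 and the upper bound of Theorem 3.1. We identify time with $(0,1)$ by a semialgebraic order isomorphism.

### A.1 Quasimodels

Fix $d\ge1$ and a term $\varphi$. Let $\Theta$ be the least set that contains $\exists\varphi$, is closed under subterms, and contains all three terms $\mathbf C^*\tau$ if it contains one. Its size is linear in that of $\varphi$. All terms mentioned below belong to $\Theta$.

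A *type* is a Boolean-saturated set $a\subseteq\Theta$ such that $\tau\in a$ implies $\mathbf C\tau\in a$ and $\exists\tau\in a$, whenever these terms are in $\Theta$.

A *word* is a sequence $h=(a_0,\dots,a_{2m})$ of subsets of $\Theta$. Its even positions, called *phases*, stand for open intervals of time. Its odd positions, called *events*, stand for moments. Each event is marked *fixed* or *mobile*. Intuitively, the word describes a whole cell of points, and the time of a mobile event varies within the cell.

An *alignment* of a word $h'=(a'_j)$ with a word $h=(a_i)$ consists of the following data.

- Some events of $h'$, including all its fixed events, are identified with events of $h$, preserving order and marks. These are the *anchors*. They cut the remaining positions of the two words into corresponding *segments*. We require $h$ to be constant on each of its segments.
- Each segment of $h'$ has a *core*, a nonempty run of consecutive positions that begins and ends with a phase. The positions before the core form a *margin* of the preceding anchor, and those after it a margin of the following anchor. In the first and last segments, the end of the word takes the place of the missing anchor.

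The alignment is *thin* if every core is a single phase. In the *trivial* alignment of $h$ with itself, all events are anchors.

For a position $i$ of $h$, define sets $V^*(i)$ of positions of $h'$ as follows.

- If $i$ lies in a segment, all three sets are the corresponding core.
- If $i$ is a fixed anchor, $V^=(i)$ consists of that anchor. The set $V^>(i)$ consists of the margin after it and the first phase of the next core. The set $V^<(i)$ is defined symmetrically.
- If $i$ is a mobile anchor, each $V^*(i)$ is the union of the three sets just described.

The alignment is *coherent* if

**(c1)** all letters in corresponding segments, or at the same anchor, contain the same terms of the form $\exists\tau$;

**(c2)** if $j\in V^*(i)$ and $\mathbf C\tau\in a'_j$, then $\mathbf C^*\tau\in a_i$;

**(c3)** if $i$ and $j$ are the same anchor and $\mathbf C^*\tau\in a'_j$, then $\mathbf C^*\tau\in a_i$.

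A *demand* of $h$ is an occurrence $\mathbf C^*\tau\in a_i$. It is *met* by $h'$ if $\tau\in a'_j$ for some $j\in V^*(i)$.

A *history* is a word of types whose trivial alignment is coherent, and which satisfies the following conditions for each $\chi=\tau_1\,\mathcal U\,\tau_2$, together with their mirror images for $\mathcal S$:

- at an event $i$, we have $\chi\in a_i$ iff $\chi\in a_{i+1}$;
- at a phase $i$, we have $\chi\in a_i$ iff $\tau_1\in a_i$ and one of $\tau_2\in a_i$, $\tau_2\in a_{i+1}$, $\{\tau_1,\chi\}\subseteq a_{i+1}$ holds (with $a_{2m+1}=\emptyset$).

By backward induction on $i$, these conditions say exactly that $\chi$ has its correct value when the word is laid out on a dense flow of time.

We now define sets $L_k$ of words, starting with $L_{-2}=L_{-1}=\emptyset$. A *$k$-family* for $h$ is a finite set of words aligned with $h$. Each is either a thinly aligned member of $L_{k-1}$ or an arbitrarily aligned member of $L_{k-2}$. A $1$-family may have at most two members.

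- For $0\le k\le d$, the set $L_k$ consists of the histories $h$ that have a coherently aligned $k$-family such that every demand of $h$ is met by a member of the family, or by $h$ itself under the trivial alignment.
- The set $L_{d+1}$ consists of the words $h$ with the following properties. All events are fixed, all letters consist of terms $\exists\tau$, and some letter contains $\exists\varphi$. There is a $(d+1)$-family whose alignments have empty margins and satisfy (c1). Whenever $\exists\tau\in a_i$, some member of this family has $\tau\in a'_j$ for some $j\in V^=(i)$.

Unfolding the definition for a word of $L_{d+1}$ gives a finite tree, which we call a *quasimodel*. A node taken from $L_k$ has *rank* $k$. A child is *thin* if its rank is one less than its parent's, and *wide* if it is two less. Below the root, the rank will be the codimension of a cell.

**Theorem A.1.** *The following are equivalent over real time:*

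(a) *$\varphi$ has an o-minimal model in $\mathbb R^d$;*

(b) *$L_{d+1}\ne\emptyset$;*

(c) *$\varphi$ has a semialgebraic model in $\mathbb R^d$.*

Clearly (c) implies (a). The next two sections prove the other implications, and with them Theorem 3.2.

### A.2 From Models to Quasimodels

Fix an o-minimal model of $\varphi$. Add constants for all reals to the underlying o-minimal structure, and pass to a $(2^{\aleph_0})^+$-saturated elementary extension. Points, times and definable sets are now taken in this extension. The semantic clauses are first-order, so they continue to hold.

We use the following standard facts (Pillay & Steinhorn, 1986; van den Dries, 1998, Chapters 3, 4 and 6).

**(o1)** The definable closure $F\langle a\rangle$ of an elementary substructure $F$ and a tuple $a$ is an elementary substructure. Definable closure has the exchange property, and so gives an additive dimension $\dim(a/F)$. We write $\dim a$ for $\dim(a/\mathbb R)$. In the semialgebraic case these notions are real closure and transcendence degree.

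**(o2)** Let $K$ be an elementary substructure and $\varepsilon>0$ be smaller than all positive elements of $K$. Every element $f(\varepsilon)$ of $K\langle\varepsilon\rangle$ that is bounded in absolute value by an element of $K$ has a *standard part* $\operatorname{st}f(\varepsilon)=\lim_{r\to0^+}f(r)\in K$. By curve selection, a tuple from $K$ lies in the closure of a $K$-definable set $B$ iff it is the standard part of a point of $B$ with coordinates in $K\langle\varepsilon\rangle$.

**(o3)** If $B_s$ is the fibre of a definable set $B$ over the value $s$ of one coordinate, then $\operatorname{cl}(B_s)=(\operatorname{cl}B)_s$ for all but finitely many $s$.

Let $E$ be the set of times at which, for some $\tau$, the three terms $\mathbf C^*\tau$ do not all have the same extension.

**Lemma A.2.** *$E$ is a finite set of reals.*

**Proof.** By (o3), each $\mathbf C^*\tau$ is contained in $\mathbf C\tau$ at all but finitely many times. For the converse, decompose $[\![\tau]\!]$ into cells, with time as the first coordinate. For all but finitely many $t$, every cell that meets time $t$ projects onto an open interval. Through each point of such a cell there is a continuous curve in the cell parametrised by time. So at $t$ the extension of $\tau$ is contained in that of $\mathbf C^*\tau$, which is closed in $X$. Thus $E$ is finite. Being definable over $\mathbb R$, it consists of reals. ❑

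For $x\in X$, put $\boldsymbol t(x,t)=\{\tau\in\Theta\mid(x,t)\in[\![\tau]\!]\}$. A *timetable* for $x$ is a finite set $T$ with $E\subseteq T\subseteq\mathbb R\langle x\rangle\cap(0,1)$ such that $\boldsymbol t(x,\cdot)$ is constant on each interval of $(0,1)\setminus T$. Timetables exist by o-minimality.

A timetable defines a word $h(x,T)$, in which an event is marked fixed iff it is real. This word is a history. Indeed, $\mathbf C\tau$ in a phase implies $\mathbf C^>\tau$ at the preceding event and $\mathbf C^<\tau$ at the following one, and outside $E$ the three operators coincide.

**Lemma A.3.** *Every $x\in X$ has a timetable $T_x$ such that $h(x,T)\in L_{d-\dim x}$ for all timetables $T\supseteq T_x$.*

**Proof.** We use induction on $k=d-\dim x$. Put $F=\mathbb R\langle x\rangle$ and fix a timetable $T_0$ for $x$. Let $\bar x$ be a maximal independent tuple of coordinates of $x$. For any point $y$, let $\bar y$ be the tuple of its corresponding coordinates.

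*Step 1: neighbours.* Let $K=F\langle t\rangle$ for some time $t$, and take $\varepsilon$ as in (o2). Call $y\in X$ a *neighbour* if its coordinates are in $K\langle\varepsilon\rangle$ and

$$y\ne x,\qquad\bar y=\bar x,\qquad\operatorname{st}y=x.$$

Then $F\subsetneq\mathbb R\langle y\rangle\subseteq F\langle t,\varepsilon\rangle$, so $\dim y-\dim x$ is $1$ or $2$. In particular, there are no neighbours if $k=0$.

The induction hypothesis provides $T_y$. Put

$$A=T_0\cup\big(\operatorname{st}(T_y)\cap F\cap(0,1)\big).$$

For any timetable $T\supseteq A$ for $x$, we align $h(y,T_y\cup A)$ with $h(x,T)$. The anchors are the elements of $A$, which include all real elements of $T_y$. The core of a segment $(\alpha,\beta)$ consists of the positions containing a time of $K\langle\varepsilon\rangle$ whose standard part is strictly between $\alpha$ and $\beta$. This is a nonempty run of positions. It begins and ends with a phase, because with any event it contains both adjacent phases.

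Call $(s',s)$ a *$*$-pair* if $s'\in K\langle\varepsilon\rangle$ and $s\in K$ are times, $\operatorname{st}s'=s$, and either $s'*s$ or $s$ is not a real anchor. The times infinitesimally close to an anchor occupy precisely the anchor, its margins, and parts of the two nearest core phases. Hence:

> $(\dagger)$ $j\in V^*(i)$ iff there is a $*$-pair $(s',s)$ with $s'$ in position $j$ and $s$ in the anchor or segment containing $i$.

*Step 2: coherence.* Condition (c1) holds because the value of $\exists\tau$ depends only on time, and $T_0\subseteq A$.

For (c2), let $(s',s)$ be a $*$-pair with $\mathbf C\tau\in\boldsymbol t(y,s')$. In $K\langle\varepsilon\rangle$ there is a point $y'$ within $\varepsilon$ of $y$ such that $(y',s')\in[\![\tau]\!]$. This pair has standard part $(x,s)$. By (o2), $\mathbf C^\circ\tau\in\boldsymbol t(x,s)$, where $\circ$ is the relation that holds between $s'$ and $s$. If $s$ is a real anchor, then $\circ$ is $*$. Otherwise $s\notin E$. In both cases $\mathbf C^*\tau\in\boldsymbol t(x,s)$, and (c2) follows by $(\dagger)$.

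For (c3), let $\mathbf C^*\tau\in\boldsymbol t(y,\alpha)$ with $\alpha\in A$. Take $(y',s')\in[\![\tau]\!]$ within $\varepsilon$ of $(y,\alpha)$ such that $s'*\alpha$, and apply (o2) again.

*Step 3: thinness.* Suppose that $\dim y=\dim x+1$, and let $\eta=|y-x|$. Since $\eta\notin F$, exchange gives $\mathbb R\langle y\rangle=F\langle\eta\rangle$. Each element of $T_y$ is therefore $f(\eta)$ for an $F$-definable function $f$. Its standard part is $\lim_{r\to0^+}f(r)$, which lies in $F$ and so in $A\cup\{0,1\}$. Thus no core contains an event, and the alignment is thin.

If $k=1$, every neighbour differs from $x$ in the one coordinate outside $\bar x$, by a positive or a negative infinitesimal. For two neighbours $y,y'$ of the same sign, there is an isomorphism $F\langle y\rangle\to F\langle y'\rangle$ over $F$ taking $y$ to $y'$. We choose $T_y$ once for each sign and transport it along these isomorphisms. The limits above are preserved, so all neighbours together yield at most two aligned words.

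*Step 4: demands.* Let $t$ be any time with $\mathbf C^*\tau\in\boldsymbol t(x,t)$. If $t$ is real, put $B=\{(y,t')\in[\![\tau]\!]\mid t'*t\}$. Otherwise put $B=[\![\tau]\!]$. In both cases $B$ is definable over $\mathbb R$ and $(x,t)\in\operatorname{cl}B$.

Apply (o3) to the coordinates of $\bar x$ in turn. Each avoids the finite exceptional set, since it is not definable from the preceding ones. It follows that $(x,t)$ is in the closure of $\{(y,t')\in B\mid\bar y=\bar x\}$. By (o2), with $K=F\langle t\rangle$, this set has a point $(y,t')$ with standard part $(x,t)$.

If $y\ne x$, then $y$ is a neighbour and $(t',t)$ is a $*$-pair. Let $Z$ be the anchor or segment of its alignment that contains $t$. By $(\dagger)$, for every timetable $T\supseteq A$ the word of $y$ meets the demand $\mathbf C^*\tau$ at all positions of $h(x,T)$ inside $Z$.

If $y=x$, let $Z$ be the position of $t$ with respect to $T_0$. If $Z$ is a phase, then $t'\in Z$, so $\tau$ holds at $x$ throughout $Z$. If $Z$ is an event, then $\tau$ holds at it or in an adjacent phase, as prescribed by $*$ when $t$ is real. In either case, for every timetable $T\supseteq T_0$ the word $h(x,T)$ itself meets the demand at all positions inside $Z$.

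The sets $Z$ are $F$-definable and cover the $F$-definable set $\{t\mid\mathbf C^*\tau\in\boldsymbol t(x,t)\}$. By saturation, finitely many of them cover it. Choose such a cover for each term $\mathbf C^*\tau$, and let $T_x$ consist of $T_0$ and the anchors of the finitely many neighbours used. For every timetable $T\supseteq T_x$, their words form the required $k$-family for $h(x,T)$. ❑

**Proof of Theorem A.1, (a) $\Rightarrow$ (b).** It remains to construct the root. Let $T_0$ be a finite set of reals outside which the truth values of the terms $\exists\tau$ are locally constant. For every finite set $T\supseteq T_0$ of real times, these values define a word $g(T)$ with fixed events. Some letter of it contains $\exists\varphi$.

Suppose that $\exists\tau$ holds at $t$. By (o1), there is $y$ with coordinates in $\mathbb R\langle t\rangle$ such that $(y,t)\in[\![\tau]\!]$. Put $A=T_0\cup(T_y\cap\mathbb R)$. For $T\supseteq A$, align $h(y,T_y\cup A)$ with $g(T)$ by taking $A$ as the anchors and whole segments as cores. Condition (c1) holds.

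If $\dim y=0$, the word is in $L_d$, and the alignment is thin because all events are real. Otherwise $\dim y=1$ and the word is in $L_{d-1}$. In both cases it witnesses $\exists\tau$ throughout the anchor or segment containing $t$. By saturation, finitely many such points suffice for all $t$ and all $\exists\tau$. If $T$ contains all their anchors, then $g(T)\in L_{d+1}$. ❑

### A.3 From Quasimodels to Models

Fix a quasimodel. We first build a space with one cell for each node other than the root, and then assign times to the events.

*The space.* For each node $u$ of rank $k\le d$, we define a set $N_u\subseteq\mathbb R^k$ by induction on $k$. For a child $v$ of $u$, put $\Lambda_v=N_v$ if $v$ is thin, and $\Lambda_v=(0,1)\times N_v$ if $v$ is wide. In both cases $\Lambda_v\subseteq\mathbb R^{k-1}$.

Choose semialgebraic homeomorphisms $\iota_v$ from $\mathbb R^{k-1}$ onto pairwise disjoint open subsets of the unit sphere in $\mathbb R^k$. For $k\ge2$ there is room for any finite number of them. For $k=1$ there is room for two, which suffices. Put

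$$N_u=\{0\}\cup\bigcup_v\{\,r\cdot\iota_v(z)\mid0<r<1,\ z\in\Lambda_v\,\}.\tag{2}$$

For the children $v$ of the root, define $\Lambda_v\subseteq\mathbb R^d$ in the same way. Let $X$ be the union of semialgebraically homeomorphic copies of these sets, placed in disjoint open balls of $\mathbb R^d$.

Each node has a parameter set $\Omega_u$. For the root it is a single point. For a child $v$ of $u$, we extend $\Omega_u$ by a coordinate $r\in(0,1)$ unless $u$ is the root, and by a coordinate $\theta\in(0,1)$ if $v$ is wide.

By induction down the tree, every non-root node $u$ determines an open subset of $X$ semialgebraically homeomorphic to $\Omega_u\times N_u$. The part $\Omega_u\times\{0\}$ is the *cell* of $u$, and the rest consists of the cells of its descendants. The cells partition $X$. A sequence of points in the cells of a child $v$ and its descendants converges to the point $s$ of the cell of $u$ iff their $\Omega_u$-coordinates converge to $s$ and the coordinate $r$ introduced at $v$ tends to $0$.

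*The times of events.* Each event of a node $v$ becomes a continuous semialgebraic function $\Omega_v\to(0,1)$. The events of the root are increasing constants. Let $v$ be a child of $u$.

- An anchor keeps the function it has at $u$.
- If the core of a segment $(\alpha,\beta)$ has $l\ge1$ events, then $v$ is wide. We place these events at $\alpha+(\beta-\alpha)\theta^{\,l+1-j}$, for $j=1,\dots,l$. Here $\alpha$ and $\beta$ are anchors or the constants $0$ and $1$.
- If a margin after $\alpha$ has $l$ events, we place them at $\alpha+j\delta_v/(l+1)$, for $j=1,\dots,l$. Margins before $\beta$ are treated symmetrically.

To define $\delta_v$, let $\gamma_u$ be the least distance between two of $0$, $1$ and the events of $u$. Let $\gamma'_v$ be the least distance between two of $0$, $1$, the anchors and the core events of $v$. Children of the root have no margins, and for them we put $\delta_v=1$. For all other $v$, put

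$$\delta_v=\tfrac r4\min(\delta_u,\gamma_u,\gamma'_v).$$

The events of each node are then strictly ordered as in its word. Fixed events are constants. Every mobile event is strictly monotone in one coordinate, namely the $\theta$ or $r$ of the node where it first appears. Moreover:

> $(\ddagger)$ Let $s\in\Omega_u$, let $t$ lie in a segment at $s$, and let $j$ be a position of its core in $v$. Then for some $\theta$ and all sufficiently small $r$, the time $t$ lies in position $j$ at $(s,r,\theta)$.

Absent coordinates are to be ignored here. To see $(\ddagger)$, note that each core event runs through the whole segment as $\theta$ varies. So we can put $t$ at this event, or just before or after it. As $r\to0$, the margins shrink to the ends of the segment.

Let $\boldsymbol t_u(s,t)$ be the letter of the word of $u$ at the position occupied by $t$ when the parameter is $s$. These functions combine into a labelling $\boldsymbol t$ of $X\times(0,1)$. Putting $[\![p]\!]=\{(x,t)\mid p\in\boldsymbol t(x,t)\}$, we obtain a semialgebraic model in $\mathbb R^d$.

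Coherence relates a node only to its children. The next lemma shows that more distant descendants create no unwanted limits.

Let $u$ be a non-root node, and let $y$ be a point in the cell of a node $w$ that equals $u$ or descends from it. Write $\Delta_u(y)$ for the sum of the values at $y$ of the functions $\delta_{v}$, over the nodes $v\neq u$ on the path from $u$ to $w$. If $w=u$, this sum is $0$. Otherwise, with $v$ the child of $u$ on the path and $r$ its coordinate,

$$\Delta_u(y)=\delta_v+\Delta_v(y)\le\tfrac43\delta_v\le\tfrac r3\gamma_u.\tag{3}$$

**Lemma A.4.** *Let $s$ be the $\Omega_u$-coordinate of $y$, let $\Delta=\Delta_u(y)$, and suppose that $\mathbf C\tau\in\boldsymbol t(y,t)$. Then one of the following holds:*

(i) *$\mathbf C\tau\in\boldsymbol t_u(s,t')$ for some $t'$ with $|t'-t|\le\Delta$ that stands in the same order relation as $t$ to every fixed event of $u$;*

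(ii) *$\mathbf C^*\tau\in\boldsymbol t_u(s,e)$ for some fixed event $e$ of $u$ with $0<|t-e|\le\Delta$, where $t*e$;*

(iii) *$t$ is within $\Delta$ of $0$ or $1$.*

**Proof.** We use induction on the length of the path. If $w=u$, then (i) holds with $t'=t$. Otherwise apply the induction hypothesis to the child $v$. Case (iii) passes to $u$ at once. So does (ii), by (c3), since fixed events of $v$ are anchors. Suppose, then, that (i) holds for $v$, with time $t'$.

Assume first that $t$ is within $\Delta$ of a fixed event $e$ of $u$ that is not an anchor. Then $|t'-e|\le2\Delta-\delta_v$. By (3), $e$ is at distance at least $3\Delta$ from all anchors and from $0$ and $1$. Hence $t$ lies in the segment containing $e$, and $t'$ lies in its core. By (c2), $\mathbf C\tau\in\boldsymbol t_u(s,t)$, which gives (i).

Now assume that there is no such $e$. Then all times within $\Delta$ of $t$ compare in the same way with the fixed events of $u$ that are not anchors. If $t'$ is an anchor or lies in a core, (c2) gives (i) with the same $t'$. Otherwise $t'$ lies in a margin of some $\alpha$, and $|t-\alpha|\le\Delta$. There are three possibilities.

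- If $\alpha$ is $0$ or $1$, we have (iii).
- If $\alpha$ is a mobile anchor, it compares with the fixed anchors as $t'$ does. So (c2) gives (i), with $\alpha$ in place of $t'$.
- If $\alpha$ is a fixed anchor, then $t$ and $t'$ are strictly on the same side of it. So (c2) gives (ii). ❑

**Proof of Theorem A.1, (b) $\Rightarrow$ (c).** We show by induction on $\tau\in\Theta$ that $(x,t)\in[\![\tau]\!]$ iff $\tau\in\boldsymbol t(x,t)$. The Boolean and temporal cases follow from the definitions of type and history.

*Case $\exists\tau$.* By (c1), the terms of this form in $\boldsymbol t(x,t)$ are those in the letter of the root at $t$, whatever $x$ is. If $\tau\in\boldsymbol t(y,t)$ for some $y$, then $\exists\tau$ is among them, by the definition of type. Conversely, if $\exists\tau$ is in that letter, some child of the root has $\tau$ at the corresponding anchor or in the corresponding core. In the second case we use $(\ddagger)$. Either way, $\tau\in\boldsymbol t(y,t)$ for a point $y$ of its cell.

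*Case $\mathbf C^*\tau$.* Let $x$ be the point $s$ of the cell of $u$, and let $t$ be in position $i$.

Suppose that $(y_n,t_n)\to(x,t)$, with $t_n*t$ and $\tau\in\boldsymbol t(y_n,t_n)$. For large $n$, Lemma A.4 applies to $y_n$ and $u$. The corresponding parameters satisfy $s_n\to s$ and, by (3), $\Delta_n\to0$. So (iii) fails for large $n$. If (ii) holds for infinitely many $n$, then eventually its event is $t$, and $\mathbf C^*\tau\in\boldsymbol t(x,t)$.

Otherwise (i) gives times $t'_n\to t$ with $\mathbf C\tau\in\boldsymbol t_u(s_n,t'_n)$. If $i$ is a phase, then by continuity $t'_n$ eventually lies in it. If $i$ is an event, then $t'_n$ eventually lies at it or in an adjacent phase, and $t'_n*t$ when the event is fixed. In each case the position of $t'_n$ belongs to $V^*(i)$ for the trivial alignment. Coherence of that alignment gives $\mathbf C^*\tau\in\boldsymbol t(x,t)$.

Conversely, let $\mathbf C^*\tau\in\boldsymbol t(x,t)$, and suppose that this demand is met by a child $v$ at position $j$. We need pairs $(y,t')$ arbitrarily close to $(x,t)$ such that $y$ is in the cell of $v$, $t'$ is in position $j$, and $t'*t$.

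If $i$ lies in a segment, take $t'*t$ close to $t$ and apply $(\ddagger)$ to $t'$.

If $i$ is an anchor $\alpha$, fix $\theta$ when it is present. There is a constant $c\in[-1,1]$ such that $\zeta=\alpha+c\,\delta_v$ always lies in position $j$. When $\alpha$ is fixed, we have $c*0$, and it suffices to keep $s$, let $r\to0$ and take $t'=\zeta$. When $\alpha$ is mobile, every open box around $s$ in $\Omega_u$ contains points $s^-$ and $s^+$ with $\alpha(s^-)<t<\alpha(s^+)$. For small $r$ the same inequalities hold for $\zeta$. So $\zeta$ takes on this box every value in a neighbourhood of $t$, including values $t'*t$.

Finally, suppose that the demand is met by $u$ itself. At a phase or a fixed event, take $y=x$. At a mobile event $\alpha$, repeat the last argument inside the cell of $u$, with $\zeta=\alpha+c\,r\gamma_u$, where $c\in\{-1,0,1\}$ and $r>0$ is a small constant.

This completes the induction. Some letter of the root contains $\exists\varphi$, so $X$ is nonempty and $\varphi$ is satisfied. ❑

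### A.4 The Decision Procedure

**Proof of Theorem 3.1, upper bound.** Let $n=|\Theta|$. We construct nondeterministic finite automata $\mathcal A_k$ for the languages $L_k$. An input symbol is a letter together with its mark: phase, fixed or mobile. Being a history, and meeting one's own demands, are conditions on at most three consecutive symbols. So $\mathcal A_0$ needs $2^{O(n)}$ states.

For a word $h'$ aligned with $h$, define its *trace* to be the sequence that assigns to each position $i$ of $h$ the three sets $\bigcup_{j\in V^*(i)}a'_j$. The trace determines whether (c2) holds and which demands are met.

From an automaton $\mathcal A$ we can build an automaton $\mathcal B$ with $|\mathcal A|\cdot2^{O(n)}$ states, each displaying three subsets of $\Theta$. Its accepting runs on $h$ display exactly the traces of the words accepted by $\mathcal A$ that are coherently aligned with $h$.

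The automaton $\mathcal B$ guesses the anchors and checks that $h$ is constant between them. At an anchor it guesses one symbol of $h'$ and simulates one step of $\mathcal A$. For each segment it guesses the first and last letters of the core, and the unions of the letters in the core and in each margin. It does so at the preceding anchor, if there is one. It then jumps along a path of $\mathcal A$ labelled by a segment with these data, with only mobile events, and with the $\exists$-terms prescribed by (c1).

The existence of such a path is a reachability question in a graph with $|\mathcal A|\cdot2^{O(n)}$ vertices. The stored data determine the trace and suffice to check (c1)–(c3). Thinness, or the conditions for the root, can be imposed in the same way. Thus $\mathcal B$ is computable in time polynomial in $|\mathcal A|\cdot2^n$.

The automaton $\mathcal A_1$ checks that its input is a history, runs at most two copies of the thin version of $\mathcal B$ for $\mathcal A_0$, and checks the demands. It has $2^{O(n)}$ states.

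For $k\ge2$, let $\mathcal B_k$ be the disjoint union of the thin version for $\mathcal A_{k-1}$ and the general version for $\mathcal A_{k-2}$. Besides making the local checks, $\mathcal A_k$ guesses a set $S_i$ of states of $\mathcal B_k$ after each position $i$, and verifies that

- each state in $S_i$ has a predecessor in $S_{i-1}$, or an initial predecessor if $i=0$;
- each state in $S_i$ has a successor in $S_{i+1}$, or is accepting if $i$ is the last position;
- each demand at $i$ is met by the word itself or by the sets displayed in some state of $S_i$.

Predecessors and successors are taken along the input symbols. For $k=d+1$, the third check concerns the terms $\exists\tau$ instead.

The first two conditions put every state of every $S_i$ on an accepting run. Choosing one run for each such state gives a finite $k$-family as required. Conversely, runs for the members of a $k$-family provide suitable sets $S_i$. Hence $\mathcal A_k$ accepts $L_k$.

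For $1\le k\le d$, the automaton $\mathcal A_k$ has at most $\exp_k(O(n))$ states. We can therefore construct $\mathcal B_{d+1}$ explicitly in space $\exp_d(O(n))$. To test whether $L_{d+1}\ne\emptyset$, we guess a word symbol by symbol and store only two consecutive sets $S_i$. This takes nondeterministic space $\exp_d(O(n))$. The result follows from Theorem A.1 and Savitch's theorem. ❑

## Appendix B. Lower Bounds and Undecidability

### B.1 Finite Flows and Computations

A *proposition* is a variable $q$ for which $\forall q\sqcup\forall\overline q$ is required at all times.

**Lemma B.1.** *From a $\mathcal{PTL}\times\mathcal S4_u$-formula $\varphi$ one can compute in polynomial time a formula $\varphi'$ such that, for every semialgebraic $X$, $\varphi$ has a semialgebraic model with space $X$ over a finite flow iff $\varphi'$ has one over $\mathbb R$.*

**Proof.** Take a fresh proposition $\mathit{tick}$. Recursively replace $\tau_1\,\mathcal U\,\tau_2$ by $(\mathit{tick}\sqsubset\tau_1)\,\mathcal U\,(\mathit{tick}\sqcap\tau_2)$, and similarly for $\mathcal S$, using $\forall\mathit{tick}$ at the level of formulas. Require that $\mathit{tick}$ holds now and that $\mathit{tick}\,\mathcal U\,\top$ never holds.

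The set of ticks is then semialgebraic and contains no interval, so it is finite. Restricting a model of $\varphi'$ to the ticks gives a model of $\varphi$. Conversely, a model of $\varphi$ extends to $\mathbb R$ by making its moments the ticks, and all variables empty at other times. ❑

Let $M$ be a deterministic Turing machine with input $w$. We write configurations as strings of a common length $m$ that begin with a separator $\#$. There is a partial function $\mathit{next}$ that computes each symbol of the successor configuration from the three symbols at and around the same position. It preserves $\#$, and is undefined when the head would move onto $\#$. Accepting configurations repeat forever.

An *$m$-computation* is a string $c_0\dots c_\ell$, with $\ell\ge m$, such that

- $c_0\dots c_m$ is the initial configuration, padded with blanks and followed by $\#$;
- $c_{i+m}=\mathit{next}(c_{i-1},c_i,c_{i+1})$ for $0<i\le\ell-m$;
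- some $c_i$ contains the accepting state.

An $m$-computation exists iff $M$ accepts $w$ within $m-1$ cells. We represent such strings by propositions over the flow $\{0,\dots,\ell\}$.

### B.2 The Lower Bound

**Lemma B.2.** *For every $d\ge1$, satisfiability of $\mathcal{PTL}\times\mathcal S4_u$-formulas in semialgebraic models in $\mathbb R^d$ over finite flows is $d$-EXPSPACE-hard.*

**Proof.** Suppose that $M$ uses fewer than $\exp_d(n)$ cells on $w$, where $n>|w|$ is polynomial in $|w|$. Put $P_0=2^n$ and $P_{j+1}=P_j\cdot2^{P_j}$. Then $P_{d-1}\ge\exp_d(n)$.

For $j<d$, we construct a term $Y_j$ with a variable $q_j$ such that, in every model over $\{0,\dots,\ell\}$,

$$\text{if }(x,i)\in[\![Y_j]\!]\text{ and }i\le i'\le\ell,\text{ then }\ (x,i')\in[\![q_j]\!]\iff i'\equiv i\pmod{P_j}.\tag{4}$$

The term $Y_0$ says that $n$ variables form a binary counter, which is zero now and is incremented modulo $2^n$ at each later step, and that from now on $q_0$ marks its zeros.

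Given $Y_j$, put

$$R_j\tau=Y_j\sqcap\big(\overline{q_j}\ \mathcal U\ (q_j\sqcap\tau)\big),\qquad J_j\tau=\mathbf CR_j\tau .$$

Suppose that $(x,i)\in[\![\mathbf CY_j]\!]$ and that $\tau$ is constant near $x$ at each time from $i$ on. By (4), $J_j\tau$ then holds at $(x,i)$ iff $i+P_j\le\ell$ and $\tau$ holds at $(x,i+P_j)$.

Take fresh variables $e$, $b$ and $q_{j+1}$, and let $Y_{j+1}$ be the intersection of

$$\Box_F^+\big((\mathbf Ie\sqcup\mathbf I\overline e)\sqcap(\mathbf Ib\sqcup\mathbf I\overline b)\sqcap\mathbf CY_j\big)\ \sqcap\ \mathbf C\big(Y_j\sqcap\Box_F^+(e\equiv q_j)\big),\tag{5}$$

$$\overline b\ \sqcap\ \overline{\overline e\ \mathcal U\ (\overline e\sqcap b)},\tag{6}$$

$$\Box_F^+\Big(J_j\top\sqsubset\big((J_jb\equiv b)\equiv\overline{b\ \mathcal U\ e}\,\big)\Big),\tag{7}$$

$$q_{j+1}\ \sqcap\ \Box_F\Big(q_{j+1}\equiv\big(e\sqcap(b\ \mathcal S\ (e\sqcap b))\big)\Big).\tag{8}$$

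By (5), $e$ divides time from now on into blocks of length $P_j$, and $J_jb$ reads $b$ one block ahead. Regard the values of $b$ in a block as a binary number, most significant bit first. By (6), the first number is zero. By (7), a bit changes in the next block iff all later bits of its own block are $1$. So successive blocks count modulo $2^{P_j}$. By (8), $q_{j+1}$ holds now, and later exactly at the beginnings of the blocks that follow a block of ones. This proves (4) for $j+1$. As $Y_j$ occurs four times in $Y_{j+1}$, all these terms have polynomial size for fixed $d$.

Now require $\Box_F^+\exists Y_{d-1}$. For a proposition $c$, the formula $\exists R_{d-1}c$ then says that $c$ holds $P_{d-1}$ steps later, and $\exists R_{d-1}\top$ says that this moment exists. The formula

$$\exists\Big(Y_{d-1}\sqcap\big((\overline{q_{d-1}}\sqcap\overline\#)\ \mathcal U\ (q_{d-1}\sqcap\#)\big)\Big)$$

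says that the next separator is exactly $P_{d-1}$ steps away. With these, the three conditions defining a $P_{d-1}$-computation translate into a formula $\varphi_{M,w}$ of polynomial size. If it is satisfiable, then $M$ accepts $w$.

Conversely, take a $P_{d-1}$-computation. Form a tree with a root of level $d$, in which each node of level $j+1$ has one child of level $j$ for every residue modulo $P_j$. Give a node of level $j$ rank $j+1$. Nodes of rank $1$ are leaves, so construction (2), with all children thin, yields a space $X\subseteq\mathbb R^d$. The closure of a cell consists of that cell and the cells of its non-root ancestors.

Interpret the propositions according to the computation. For a node of level $j$ and residue $\rho$, interpret the variables introduced for $Y_j$ by the periodic counter that starts at the times congruent to $\rho$ modulo $P_j$. Use these values on the cell of the node and on the cells of its descendants. On cells of higher level, let these variables be false. By induction on $j$, the cell of this node satisfies $Y_j$ at all times congruent to $\rho$. Hence $\varphi_{M,w}$ holds at time $0$. ❑

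**Proof of Theorem 3.1, lower bound, and of Theorem 3.3.** Lemmas B.1 and B.2 give the lower bound of Theorem 3.1. Together with Appendix A.4, they also give the complexity claim of Theorem 3.3.

For compactness, extend a model over a finite flow to real time as in Lemma B.1. Between ticks every term has a constant extension, so the ticks form a timetable for every point. In Appendix A.2 we can use this timetable throughout, and consider only one real time $t$ in each position. Then $K=F$, so all neighbours give thin children. The children of the root come from real points and are also thin.

The resulting quasimodel has no wide nodes and no mobile events. Allow $0<r\le1$ in (2) and in the parameter sets. Every $N_u$, and hence $X$, becomes compact, and the verification in Appendix A.3 is unchanged. Finally, restrict the model to the ticks. ❑

### B.3 Undecidability

**Proof of Theorem 3.4.** We reduce the problem whether $M$ accepts the empty input, that is, whether an $m$-computation exists for some $m$. We first work over a finite flow $\{0,\dots,\ell\}$. Using variables $\mathit{fst}$ and $\mathit{snd}$, and propositions for the symbols and for time modulo $3$, write a formula $\psi$ stating the following.

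- The propositions spell a string $c_0\dots c_\ell$ that contains the accepting state.
- Each point $x$ is in $\mathit{fst}$ at exactly one time $f(x)$, and in $\mathit{snd}$ at exactly one time $g(x)>f(x)$.
- The residue of $g(x)-f(x)$ modulo $3$ is the same for all $x$.
- If $f(x)=0$, then $c_0\dots c_{g(x)}$ is a padded initial configuration followed by $\#$. If $f(x)=i>0$, then $c_{g(x)}=\mathit{next}(c_{i-1},c_i,c_{i+1})$.
- Some point has $f=0$, and some point has $g=\ell$.

These statements use only temporal operators, $\forall$ and $\exists$. In a model of $\psi$, the string is an $m$-computation provided that

$$\text{each pair }(i,i+m),\ 0\le i\le\ell-m,\text{ equals }(f(x),g(x))\text{ for some }x,\tag{9}$$

where $m\le\ell$. Conversely, an $m$-computation and a semialgebraic surjection $f\colon X\to\{0,\dots,\ell-m\}$ give a model of $\psi$ with $g=f+m$.

In each case we add conditions that force (9) and hold for a suitable $X$ and $f$. Let $x_0$ be a point with $f(x_0)=0$, and put $m=g(x_0)$. Let $\mathit{goal}$ be a term that holds, at all times, at exactly the points with $g=\ell$.

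(i) Require that every point $x$ has a neighbourhood in which $f$ and $g$ differ from $f(x)$ and $g(x)$ by at most $1$. For $f$ this is expressed by requiring

$$\forall\big(\mathit{fst}\sqsubset\mathbf I(\mathit{fst}\sqcup\bigcirc\mathit{fst}\sqcup(\bot\,\mathcal S\,\mathit{fst}))\big)$$

at all times, and similarly for $g$. Near $x$, the value $g-f$ then changes by at most $2$. By the condition on residues, it is locally constant.

So $g-f=m$ on the connected component of $x_0$. On this component $f$ cannot skip an integer, as that would split the component into two open sets. If the component contains a goal point, we obtain (9). This is the case when $X$ is connected.

Conversely, take $X=\mathbb R^d$ and let $f$ be the integer part of the first coordinate, truncated to $\{0,\dots,\ell-m\}$. Lemma B.1 transfers the result to real time.

(ii) Translate the formula of (i) by Lemma B.1. Over real time we can take $\mathit{goal}$ to say that $\mathit{snd}$ holds at the last tick. For a fresh variable $z$, require that each point $x$ has a last real moment $\lambda(x)$ in $z$, and that at all real moments

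$$\forall(\Diamond_Fz\sqsubset z)\ \sqcap\ \forall(\mathbf Cz\sqsubset z)\ \sqcap\ \forall\big((z\sqcap\overline{\mathit{goal}})\sqsubset\mathbf C\Diamond_Fz\big).$$

By the first two conjuncts, the sets $\{x\mid\lambda(x)\ge t\}$ are closed. If $X$ is compact, $\lambda$ therefore attains a maximum on the component of $x_0$. This component is open in $X$, because a semialgebraic set has finitely many components. By the third conjunct, the maximum is attained at a goal point. So (9) follows as in (i).

Conversely, take the segment $X=[0,\ell-m]$, with $f(x)=\lfloor x\rfloor$ and $\lambda(x)=x$.

(iii) Instead of the condition in (i), add to $\psi$ the following three.

- Each point $x$ has a neighbourhood in which $f\ge f(x)$ and $g\ge g(x)$. That is, $\mathit{fst}\sqcup\Diamond_F\mathit{fst}$ and $\mathit{snd}\sqcup\Diamond_F\mathit{snd}$ are always open.
- The terms $(\mathit{fst}\sqcap\overline{\mathit{goal}})\sqsubset\mathbf C{\bigcirc}\mathit{fst}$ and $(\mathit{snd}\sqcap\overline{\mathit{goal}})\sqsubset\mathbf C{\bigcirc}\mathit{snd}$ hold always and everywhere.
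- All goal points have the same value of $f$. That is, $\exists(\mathit{goal}\sqcap\mathit{fst})$ always implies $\forall(\mathit{goal}\sqsubset\mathit{fst})$.

From a non-goal point we can pass to a nearby point at which $f$ is greater by exactly $1$. There $g$ has not decreased, and by the condition on residues it has changed. So $g-f$ has not decreased. Repeating this step from $x_0$, we reach a goal point with $g-f\ge m$.

Symmetrically, steps that increase $g$ by exactly $1$ lead from $x_0$ to a goal point with $g-f\le m$. The two goal points have the same values of $f$ and $g$. Hence $g-f=m$ all along the first sequence, which proves (9).

Conversely, take $X=[0,1]^{\ell-m}$ and let $f(x)$ be the number of nonzero coordinates of $x$. All three conditions hold. Lemma B.1 again transfers the result to real time. ❑
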